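# Effective Homotopy Paths for a Single Line Outage: Universality and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homotopy method for post-contingency optimal power flow (OPF) removes a failed line gradually, by scaling its conductance and susceptance to zero. Its guarantee requires a path in the unit square of scaling factors along which the global minimizer moves continuously. We ask whether such a path exists and how much it helps when it does. We work with unit voltage magnitudes and a weighted quadratic penalty on the bus mismatches. We show that one outage can reproduce the projection onto the epigraph of any polynomial with two parameters that vanishes at the base case, up to an arbitrarily small $C^2$ error on a bounded set. This holds even if all other lines are lossless and all angle limits are equal. Three consequences follow. Every path is, up to a prescribed neighborhood, the only effective path for some network. Deciding whether an effective path exists is PSPACE-complete. Finally, the post-contingency cost is NP-hard to approximate within any constant factor even when the global minimizer is unique and nondegenerate on the entire square. The reductions use admittances and penalty weights of exponentially different sizes, so the hardness is in the weak sense.

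*Key words:* Optimal power flow, contingency analysis, homotopy methods, computational complexity

## 1. Introduction

After a line fails, an operator needs a new operating point that violates the power balance equations as little as possible. Park, Glista, Lavaei and Sojoudi [1] proposed to reach the global solution of this nonconvex problem, the contingency-OPF, by deforming the base case. The conductance and susceptance of the failed line are multiplied by factors $\gamma$ and $\beta$. The pair $(\gamma,\beta)$ is moved from $(1,1)$ to $(0,0)$ while a local solver follows the minimizer. They prove that if the global minimizer moves continuously and remains nondegenerate, then $O(\log(1/\epsilon))$ convex quadratic programs give accuracy $\epsilon$.

In support of this hypothesis, [1] shows that the parameters with several global minimizers have measure zero, under a rank condition and after a linear perturbation. For a two-bus network, it draws an *effective* path that goes around them. Its experiments also show that the outcome depends on the path.

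A set of measure zero can nevertheless separate the square. This raises a question that, to our knowledge, has not been studied: **which outages admit an effective path, and does having one make the problem easy?**

We answer it for networks with unit voltage magnitudes. The main tool is a universality theorem, which builds any polynomial into the limit of one line (Theorem 1). It has three consequences.

- For every path and every neighborhood of it, there is a network in which that path is effective and every effective path stays in that neighborhood (Theorem 2).
- The existence of an effective path is PSPACE-complete, and an effective path may need exponentially many segments (Theorem 3).
- Even if every path is effective and every global minimizer is nondegenerate, the post-contingency cost is NP-hard to approximate (Theorem 4).

In the networks we construct, every line except the failed one is lossless and inductive. The power flow equations have at most one feasible solution, and only one line is ever congested at an optimum. However, the admittances and penalty weights span exponentially many scales. These are worst-case results, and they do not describe typical grids.

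Section 2 discusses earlier work and Section 3 formulates the problem. Section 4 develops the constructions, which Section 5 applies to homotopy paths. Section 6 concludes, and the proofs are in the Appendix.

### 1.1. Notations

We write $S=[0,1]^2$, $\lambda=(\gamma,\beta)$, $\lambda^o=(1,1)$, $\lambda^f=(0,0)$ and $\theta_{ij}=\theta_i-\theta_j$. The symbol $|\cdot|$ is the Euclidean norm. The $C^k$ norm of a function is the largest supremum of the operator norms of its derivatives of orders $0,\dots,k$. Numbers are encoded in binary. A positive number is *moderate* if it and its reciprocal are at most $2^{p(s)}$, where $s$ is the input length and $p$ is a fixed polynomial. Moderate parameters can be chosen as powers of two in polynomial time.

## 2. Homotopy Methods and Hardness

AC feasibility is weakly NP-hard on trees [2] and strongly NP-hard on lossless meshed networks [3]. These results do not address the setting of [1], where a global solution is known at the start and is promised to deform regularly. Goldberg, Papadimitriou and Savani [4] proved that finding the endpoint of a given fixed-point homotopy is PSPACE-complete. Our Theorem 3 concerns the choice of the homotopy itself. Paths between operating points are studied in [5], where the obstacle is a disconnected feasible set. Here the feasible set is a fixed polytope.

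Several ingredients of our constructions are borrowed. Scellier and Mishra [6] made a resistive network act as a feedforward circuit by scaling its layers geometrically, and they carried signs on pairs of nodes. Their universal approximation theorem uses diodes and amplifiers, and the related theorem of [7] uses negative differential conductance. Theorem 1 uses none of these elements, and it controls the second derivatives of an optimization problem. Extracting monomials from a smooth nonlinearity by differences is classical in neural network theory [8]. Encoding a circuit by squared residuals is standard; see [9]. Encoding formulas by series and parallel passages in a grid appears in [10].

## 3. Formulation of the Homotopy-OPF

### 3.1. A Single Line Outage

Consider a connected network with buses $0,\dots,n$, unit voltage magnitudes and $\theta_0=0$. Line $(i,j)$ has admittance $g_{ij}-\mathbf{j}b_{ij}$, with $g_{ij}\ge0$ and $b_{ij}>0$. For the failed line $\ell$, these numbers are replaced by $\gamma g_\ell$ and $\beta b_\ell$. The real power leaving bus $i$ is

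$$F_i(\theta,\lambda)=\sum_{j}\big[g_{ij}(1-\cos\theta_{ij})+b_{ij}\sin\theta_{ij}\big].$$

The homotopy-OPF is

$$[H_\lambda]\qquad \min_\theta\ \sum_{i=0}^n c_i\sigma_i^2\quad\text{s.t.}\quad \sigma=P-F(\theta,\lambda),\quad |\theta_{ij}|\le\Theta_{ij}\ \text{ on every line.}\tag{1}$$

Its optimal value is denoted by $\mathrm{OPT}(\lambda)$. This is the formulation of [1] with no shunts and with reactive limits too wide to bind, so our lower bounds apply to that formulation.

The data $g,b,c,P$ are rational, and each $\Theta_{ij}\in(0,\pi/2)$ has a rational sine and cosine. The injections come from a known feasible base point $\theta^o$, so that $P=F(\theta^o,\lambda^o)$.

Fix any such angle $\Theta$ and any rational $\rho>0$. An instance is *tame* if:

- all lines have the limit $\Theta$, and all weights $c_i$ are positive;
- $g_\ell=\rho b_\ell$, and all other lines are lossless;
- $F(\cdot,\lambda)$ is injective on the feasible set for every $\lambda\in S$.

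### 3.2. Effective Paths

A *path* is a continuous curve in $S$ from $\lambda^o$ to $\lambda^f$. It is *effective* if $H_\lambda$ has a unique global minimizer at each of its points. Assumption (A1) of [1] asks for a continuous choice of global minimizers along the path, unique at the start. Every effective path satisfies (A1), by compactness.

We call $\lambda$ *regular* if $H_\lambda$ has a unique global minimizer, at which the active constraints are linearly independent and the Hessian of the Lagrangian is positive definite.

Assumption (A3) of [1] also requires strict complementarity at every point. That would keep the active set constant along the path. The set would then be empty, because the multipliers vanish at the zero-cost base case. We therefore leave strict complementarity out of the definition and treat it separately in Theorem 4.

## 4. Methods

### 4.1. Realizing a Polynomial

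The first result makes $H_\lambda$ arbitrarily close to the problem of projecting the origin onto the set $\{w\ge R(z,\lambda)\}$.

**THEOREM 1.** *Fix $D$. Let $R(z,\lambda)$ be a rational polynomial of degree at most $D$ on $\mathbb R^m\times\mathbb R^2$ with $R(0,\lambda^o)=0$. Let $M\ge1$ and $0<\eta<1$ be rational. In polynomial time one can construct a tame instance with a distinguished line $e$ as follows. List the weighted mismatches $\pm\sqrt{c_k}\,\sigma_k$, $k\ne0$, as $x=(z,x',w)$ with $z\in\mathbb R^m$ and $w\in\mathbb R$. For every $\lambda\in S$, the map $\theta\mapsto x$ has an analytic inverse $\theta_\lambda$ on the ball $\mathcal B=\{|x|\le M\}$ such that:*

*(a) every feasible point of cost at most $M^2$ lies in $\theta_\lambda(\mathcal B)$;*

*(b) on $\theta_\lambda(\mathcal B)$ all limits hold strictly except the upper limit of $e$, which reads $G_\lambda(x)\le0$;*

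*(c) the cost $J_\lambda(x)$ is at least $|x|^2$, and*

$$\big\|J_\lambda-|x|^2\big\|_{C^2(\mathcal B)}\le\eta,\qquad \big\|G_\lambda-(R(z,\lambda)-w)\big\|_{C^2(\mathcal B)}\le\eta .$$

The construction rests on two facts. A bus with no injection and two equal lossless lines sits exactly at the mean of its neighbors' angles. Also, every derivative of the sine is nonzero at a loaded line, so differences of flows produce monomials.

### 4.2. Realizing a Program

We also need polynomials of exponential degree. A *program* is a list of rational polynomials $q_1,\dots,q_N$ of degree at most two. For $u\in\mathbb R$, it defines $y_k=q_k(u,\lambda,y_1,\dots,y_{k-1})$, and its output is $\Phi(u,\lambda)=y_N$.

Given a rational polynomial $Q$ of degree at most four and a number $L\ge2$, set

$$V(u,\lambda)=Q(u,\lambda,\Phi(u,\lambda)),\qquad V^*(\lambda)=\min_{|u|\le L}V(u,\lambda).$$

We make the following assumptions for all $\lambda\in S$:

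- **(C1)** All $|y_k|$ are at most a given number $B$ when $|u|\le L$.
- **(C2)** $Q(u,\lambda,y)\ge0$ for all real $u$ and $y$, and $Q(u,\lambda,y)>V^*(\lambda)+1$ when $|u|>L$.
- **(C3)** $V(1,\lambda^o)=0$.

We say that $V(\cdot,\lambda)$ has a *$\nu$-well* if there is an interval $I\subset[-L,L]$ with $\partial_u^2V\ge\nu$ on $I$ and $V\ge V^*+\nu$ on $[-L,L]\setminus I$.

**LEMMA 1.** *Given such data and a rational $0<\nu<1$, one can construct in polynomial time a tame instance, with a continuous function $u(\theta,\lambda)$, such that for every $\lambda\in S$:*

*(i) $|\sqrt{\mathrm{OPT}(\lambda)}-V^*(\lambda)|\le\nu$;*

*(ii) at every global minimizer, $|u|\le L$, $V(u,\lambda)<V^*(\lambda)+\nu$, and only the line $e$ can be at its limit;*

*(iii) if $V(\cdot,\lambda)$ has a $\nu$-well, then $\lambda$ is regular, and strict complementarity holds provided that $V^*(\lambda)>2\nu$.*

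Applying this lemma to a tilted double well gives a switch.

**LEMMA 2.** *Let a program that does not involve $u$ satisfy (C1). Suppose that its output $h(\lambda)$ has $h(\lambda^o)=1$ and $|h|\le2$ on $S$. In polynomial time one can construct a tame instance in which every $\lambda$ with $h(\lambda)\ge1/4$ is regular, and no path satisfying (A1) meets $\{h\le-1/4\}$. The second property survives every sufficiently small uniform perturbation of the objective.*

## 5. Analysis of Homotopy Paths

### 5.1. Geometry of Effective Paths

**THEOREM 2.** *Let $\mathcal A$ and $\mathcal C$ be disjoint closed subsets of $S$ with $\lambda^o\in\mathcal A$. There is a tame instance in which every point of $\mathcal A$ is regular and no path satisfying (A1) meets $\mathcal C$.*

Take $\mathcal A$ to be the image of any path, and $\mathcal C$ the complement of an open neighborhood of it. That path is then effective, and every effective path stays in the neighborhood. In particular, each of the three schemes tested in [1] can be the only effective one among them.

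If instead $\mathcal C$ separates $\lambda^o$ from $\lambda^f$, no path satisfies (A1). By Lemma 2, a small linear perturbation of the objective does not repair this.

**REMARK 1.** The obstruction disappears if the injections may also move. Suppose that a tame instance has a unique minimizer $\theta^f$ at $\lambda^f$. First move $(\theta,\lambda)$ linearly from $(\theta^o,\lambda^o)$ to $(\theta^f,\lambda^f)$, using the injections $F(\theta,\lambda)$. The cost stays zero, and the minimizer is unique by injectivity. Then move the injections linearly to $P$. The triangle inequality keeps $\theta^f$ the unique minimizer. This path, however, is built from the solution that we are looking for.

### 5.2. Complexity of Choosing a Path

**THEOREM 3.** *Deciding whether an instance of (1) has an effective path is PSPACE-complete. It is PSPACE-hard even to distinguish between tame instances of the following two kinds:*

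1. *Some path consists of regular points and has $\gamma$ and $\beta$ nonincreasing.*
2. *No path satisfies (A1).*

*Moreover, for every $p\ge1$ there is a tame instance of size polynomial in $p$ that has an effective path, but in which every polygonal effective path has at least $2^{p-1}$ segments.*

Theorems 2 and 3 concern the hypothesis under which the method is guaranteed to work. They do not exclude that a discretized homotopy steps over an obstruction and still succeeds. The next result applies to all algorithms.

### 5.3. Complexity When Every Path Is Effective

**THEOREM 4.** *Fix $0<\epsilon<1/4$. It is NP-hard to distinguish tame instances with $\mathrm{OPT}(\lambda^f)\le\epsilon$ from those with $\mathrm{OPT}(\lambda^f)\ge1/4$. This holds even if every $\lambda\in S$ is regular and strict complementarity holds whenever $\gamma+\beta\le2-\epsilon$.*

In these instances, the global minimizer sweeps through the candidate solutions of an NP-complete problem and stops at the first valid one. The homotopy therefore performs an exhaustive search.

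This does not contradict the $O(\log(1/\epsilon))$ bound of [1], whose constant depends on the instance. It shows that, unless P = NP, uniqueness and nondegeneracy do not yield a running time polynomial in the input length, for any path, step-size rule or local solver.

## 6. Conclusions

In the unit-voltage model, the effective paths of a single outage can be confined to any prescribed corridor, and their existence is PSPACE-complete. The post-contingency problem remains NP-hard even when every path is effective. A polynomial guarantee for the homotopy method therefore needs further assumptions, such as quantitative bounds on conditioning. We do not know whether the hardness persists with equal penalty weights or with polynomially bounded data.

## 7. Appendix

### 7.1. Proof of Theorem 1

We may assume that $D\ge2$ is a power of two. Fix $\alpha\in[\Theta/3,\Theta/2]$ with rational sine and cosine. Constants in $O(\cdot)$ depend only on $D,\Theta,\alpha,\rho$. Parameters $1\gg\epsilon\gg\kappa\gg\delta>0$ will be chosen in this order. Put

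$$p_1=\frac{\rho(1-\cos\alpha)(1-\gamma)+(1-\beta)\sin\alpha}{\cos\alpha},\qquad p_2=\rho(1-\cos\alpha)(1-\gamma)-(1-\beta)\sin\alpha .$$

The affine map $\lambda\mapsto(p_1,p_2)$ is invertible and vanishes at $\lambda^o$. Thus $R$ is a polynomial without constant term in $v=(z,p_1,p_2)$. Let $\|R\|$ be the sum of the absolute values of its coefficients in these variables. Define

$$\psi(s)=\frac{\sin\alpha-\sin(\alpha-s)}{\cos\alpha}.$$

Then $\psi(0)=0$, and $\psi^{(d)}(0)\in\{\pm1,\pm\tan\alpha\}$ for all $d\ge1$.

**The network.** Each bus $k\ne0$ has *parents* $j$ with coefficients $a_{kj}>0$, and it has a level $d_k$. The line $(k,j)$ is lossless with susceptance $\delta^{d_k}a_{kj}$. Bus $0$ and the input buses have level $0$. The level of any other bus is one more than the largest level of its parents.

1. The *input buses* $1,\dots,m+2$ have the parent $0$ with coefficient $1$. Their base angles are $0$, except that $\theta^o_{m+1}=\alpha$. The line $\ell$ joins $m+1$ and $m+2$, with $b_\ell=\epsilon$ and $g_\ell=\rho\epsilon$.
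2. A *copy* of a bus has that bus as its only parent, with coefficient $1$. Add a copy of $m+1$ with base angle $0$. This copy is *terminal* $m+1$, and every other input bus $i$ is terminal $i$.
3. A *midpoint bus* has base angle $0$ and two parents with coefficients $1/2$, merged if they coincide. For each monomial $r\,v_{i_1}\cdots v_{i_d}$ of $R$ and each nonempty $T\subset\{1,\dots,d\}$, build a complete binary tree of midpoint buses with $D$ leaves. The leaves are the terminals $i_j$, $j\in T$, padded with bus $0$. Assign to the root $h$ the number
$$\omega_h=(-1)^{d-|T|}\,r\,(D/\epsilon)^d/\psi^{(d)}(0).$$
4. Buses $A$ and $B$ have base angle $\alpha$ and the parent $0$ with coefficient $1$. A root $h$ is a parent of $A$ if $\omega_h>0$ and of $B$ if $\omega_h<0$, with coefficient $\kappa|\omega_h|$. Set $a=1+\sum_h|\omega_h|$ and require $\kappa a\le1$.
5. Bus $A'$ is a copy of $A$ with base angle $2\alpha$, and $B'$ is a copy of $B$ with base angle $2\alpha-\Theta$. The lossless line $e=(A',B')$ has susceptance $\delta^{1+\max_kd_k}$.

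The levels are $O(1)$. The number of buses is polynomial and does not depend on $\epsilon,\kappa,\delta$. The base angle across $e$ is $\Theta$, and across every other line it is at most $2\Theta/3$ in absolute value. Set $P=F(\theta^o,\lambda^o)$.

Let $s_k=\epsilon$ for $1\le k\le m$, let $s_{A'}=-\kappa\cos\alpha$, and let $s_k=\delta$ for the other buses $k\neq0$. Take $c_k=(\delta^{d_k}s_k)^{-2}$ and $c_0=\delta$. Define $x$ by

$$F_k(\theta,\lambda)-P_k=\delta^{d_k}s_kx_k,\tag{2}$$

and put $z=(x_1,\dots,x_m)$ and $w=x_{A'}$. The cost is $|x|^2+\delta\sigma_0^2$.

**Injectivity.** Let $\theta\ne\theta'$ satisfy all limits, with the limit of $e$ relaxed to $\pi/2$. Put $\zeta=\theta-\theta'$. Then

$$\sum_{k\ge1}\big(F_k(\theta,\lambda)-F_k(\theta',\lambda)\big)\zeta_k\ \ge\ \cos\Theta\sum_{(i,j)\ne e,\ell}b_{ij}(\zeta_i-\zeta_j)^2-O(\epsilon)(\zeta_{m+1}^2+\zeta_{m+2}^2).$$

The right side is positive for small $\epsilon$, since the lines $(0,m+1)$ and $(0,m+2)$ have unit susceptance. Hence $x$ determines $\theta$ on this set, and the instance is tame.

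**The inverse map.** With $\xi=\theta-\theta^o$, equation (2) becomes

$$f_k(\xi)+E_k(\xi,\lambda)=s_kx_k,\qquad f_k(\xi)=\sum_ja_{kj}\big[\sin(\theta^o_{kj}+\xi_k-\xi_j)-\sin\theta^o_{kj}\big].\tag{3}$$

Here $E_k$ collects the normalized changes of flow on $\ell$, on $e$, and on the lines to the children of $k$. For complex $\xi$ with $\|\xi\|_\infty\le1$, the size and Lipschitz constant of $E_k$ are $O(n\delta)$. The line $\ell$ adds $O(\epsilon)$ at its two ends.

The Jacobian $\mathcal L$ of $f$ at $0$ is triangular. It expresses $\xi_k$ as a convex combination of the parents' values plus $O(|(\mathcal L\xi)_k|)$. Since there are $O(1)$ levels, $\|\mathcal L^{-1}\|_\infty=O(1)$. Moreover, $f-\mathcal L$ has Lipschitz constant $O(r)$ on the ball $\|\xi\|_\infty\le r$.

Let $x$ range over the complex polydisc $\|x\|_\infty\le M+1$. If $\epsilon M$ is small and $\kappa,n\delta\le\epsilon$, then

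$$\xi\mapsto\mathcal L^{-1}\big((s_kx_k)_k-(f-\mathcal L)(\xi)-E(\xi,\lambda)\big)$$

is a $\tfrac12$-contraction of a ball of constant radius. Its fixed point is holomorphic in $x$, is real for real $x$, and satisfies $\|\xi\|_\infty=O(\epsilon M)$. This defines $\theta_\lambda$ and proves (b), with $G_\lambda=(\xi_{A'}-\xi_{B'})/\kappa$. Injectivity then gives (a).

**Estimates.** Put $\Delta=\delta(n+M)$ and require $\Delta\le\kappa^2$. We read (3) bus by bus, uniformly on the polydisc.

At a copy $k\ne A'$ of a bus $j$, we get $\xi_k=\xi_j+O(\Delta)$. Linearizing at the input buses then shows that terminal $i$ has deviation $\epsilon\hat v_i$, where $\hat v_i=v_i+O(\epsilon M^2)$. At a midpoint bus with parents $i$ and $j$,

$$f_k=\sin\Big(\xi_k-\frac{\xi_i+\xi_j}2\Big)\cos\frac{\xi_i-\xi_j}2,$$

so $\xi_k=(\xi_i+\xi_j)/2+O(\Delta)$. Each root therefore has $\xi_h=(\epsilon/D)\sum_{j\in T}\hat v_{i_j}+O(\Delta)$. The identity

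$$\sum_{T}(-1)^{d-|T|}\psi\Big(\sum_{j\in T}t_j\Big)=t_1\cdots t_d\int_{[0,1]^d}\psi^{(d)}\Big(\sum_j\tau_jt_j\Big)d\tau,$$

applied with $t_j=\epsilon\hat v_{i_j}/D$, gives

$$\sum_h\omega_h\psi(\xi_h)=R(z,\lambda)+O\big(\epsilon\|R\|M^{D+1}+a\Delta\big).$$

At bus $A$, equation (3) first gives $\xi_A=O(\kappa a)$. Substituting this back gives

$$\xi_A=\kappa\sum_{\omega_h>0}\omega_h\psi(\xi_h)+O(\kappa^2a^2+\Delta).$$

The same holds at $B$, with $|\omega_h|$ and the roots with $\omega_h<0$. Finally, $\xi_{A'}=\xi_A-\kappa w+O(\kappa^2M^2+\Delta)$. Altogether,

$$G_\lambda-(R-w)=O\big(\epsilon\|R\|M^{D+1}+\kappa(a^2+M^2)+\Delta/\kappa\big),\qquad J_\lambda-\sum_kx_k^2=O(\delta n^2).$$

Moderate choices of $\epsilon$, then $\kappa$, then $\delta$ make both errors at most $\eta/(2n)$ on the polydisc. Cauchy's estimates give (c). ∎

### 7.2. Proof of Lemma 1

Let $Z=(u,y_1,\dots,y_N)$ be a vector of free variables. Define the residuals $r_k=y_k-q_k$ and the quartic polynomial

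$$\bar R(Z,\lambda)=W|r|^2+Q(u,\lambda,y_N).$$

For fixed $\lambda$, the pair $(u,r)$ is a global polynomial coordinate system. In these coordinates, $Q=V(u,\lambda)$ at $r=0$.

There is a moderate $K\ge1$ such that $Z$ and $Q$ have $C^3$ norm at most $K$ on $\{|u|\le L,\ |r|\le1/K\}$, for all $\lambda\in S$. Indeed, as long as the $y_k$ stay within $1$ of their values at $r=0$, each gate increases the error by at most a moderate factor. The bounds on the derivatives of each order then obey a linear recurrence whose forcing terms involve only lower orders.

Choose a moderate $W\ge K+4K^2/\nu$ with $\sqrt{(K+1)/W}\le\nu/(4K)$. By (C2), every point of $\Omega=\{\bar R\le V^*+\nu/2\}$ satisfies

$$|u|\le L,\qquad |r|\le\nu/(4K),\qquad V(u,\lambda)\le\bar R+\nu/4\le V^*+3\nu/4.\tag{4}$$

Hence $R^*=\min_Z\bar R$ is attained, and $V^*-\nu/4\le R^*\le V^*\le K$.

**Convexity near the minimizer.** Suppose that there is a $\nu$-well $I$. By (4), $\Omega$ lies in the convex set $I\times\{|r|\le\nu/(4K)\}$. On this set, the Hessian of $\bar R$ has $uu$-entry at least $3\nu/4$, mixed block at most $K$ in norm, and $rr$-block at least $2W-K$. It is therefore at least $\nu/2$. Thus $\bar R$ has a unique minimizer $Z^*$, and

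$$\bar R-R^*\ge\frac{\nu}{4K^2}|Z-Z^*|^2\quad\text{on }\Omega.$$

Since $\Omega$ is a neighborhood of $Z^*$, the Hessian in the variables $Z$ is at least $\nu/(2K^2)$ at $Z^*$. The third derivatives of $\bar R$ have a moderate bound on $|Z|\le K+1$. So $\bar R$ is convex on a ball $U$ around $Z^*$ of moderate radius $\varrho\le1$, and $\varrho$ can be chosen independently of $\lambda$. With $\Delta=\nu\varrho^2/(4K^2)\le\nu/4$, we have $\{\bar R\le R^*+\Delta\}\subset U$.

**The instance.** Evaluate the program at $(1,\lambda^o)$, rounding each gate to polynomially many bits. By (C3), this gives a rational point $Z^o$ with $|Z^o|\le K$ and $0\le\bar R(Z^o,\lambda^o)\le\Delta/10$. Put $Z(z)=Z^o+20Kz/\Delta$. Apply Theorem 1 with

$$R(z,\lambda)=\bar R(Z(z),\lambda)-\bar R(Z^o,\lambda^o),\qquad M=K+1,\qquad \eta=\Delta^2/(100M).$$

Let $u(\theta,\lambda)$ be the first coordinate of $Z(z)$.

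Fix any $\lambda\in S$. A minimizer of $\bar R$ has the form $Z(z^*)$ with $|z^*|\le\Delta/10$. The point $x=(z^*,0,R^*+\eta)$ is feasible, so $\sqrt{\mathrm{OPT}}\le R^*+3\Delta/10<M$. Every global minimizer therefore lies in the interior of $\mathcal B$. The constraint $G_\lambda\le0$ gives

$$R^*\le\bar R(Z(z),\lambda)\le w+\Delta/5\le\sqrt{\mathrm{OPT}}+\Delta/5\le R^*+\Delta/2.\tag{5}$$

Together with (4) and Theorem 1(b), this proves (i) and (ii).

For (iii), let $x^*$ be a global minimizer. Since $\partial_wG_\lambda\le-1/2$, linear independence holds, and the multiplier satisfies $0\le\zeta\le6M$. By (5), all global minimizers lie in the convex set $\{x\in\mathcal B:Z(z)\in U\}$. On this set, the Hessian of $J_\lambda+\zeta G_\lambda$ is at least $2-\eta-6M\eta\ge1$. Every feasible $x$ in the set thus satisfies

$$J_\lambda(x)\ge J_\lambda(x)+\zeta G_\lambda(x)\ge J_\lambda(x^*)+\tfrac12|x-x^*|^2.$$

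Hence $x^*$ is unique. Positive definiteness at a stationary point is preserved by the change of coordinates, so $\lambda$ is regular.

If $\zeta=0$, then $\nabla J_\lambda(x^*)=0$. This forces $|x^*|\le\eta/2$ and $\mathrm{OPT}\le2\eta\le\nu^2$, and so $V^*\le2\nu$ by (i). ∎

### 7.3. Proof of Lemma 2

Apply Lemma 1 with $Q=(u^2-1)^2+(u-y)^2$, $L=2$ and $\nu=1/10$. Conditions (C2) and (C3) hold, since $V^*\le(1-|h|)^2\le1$ and $h(\lambda^o)=1$. Up to an additive constant,

$$V=u^4-u^2-2hu.$$

Suppose that $h\ge1/4$. On $[1/2,2]$ we have $\partial_u^2V\ge1$. For $u<1/2$, the displayed expression is at least $-1/4-h$, while at $u=1/\sqrt2$ it equals $-1/4-\sqrt2h$. The difference exceeds $1/10$. So there is a $\nu$-well, $\lambda$ is regular, and the global minimizer has $u>0$.

By symmetry, all global minimizers have $u<0$ when $h\le-1/4$. For every $h$ we have $V(0,\lambda)\ge V^*+1/4$, so no global minimizer has $u=0$. A continuous family of global minimizers starts with $u>0$ and therefore cannot reach $\{h\le-1/4\}$.

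By compactness, these sign conditions also hold at all feasible points whose cost is within some fixed $\epsilon_0>0$ of optimal. This proves the last statement. ∎

### 7.4. Proof of Theorem 2

By the theorems of Urysohn and Weierstrass, there is a rational polynomial $h$ with $h(\lambda^o)=1$, $|h|\le2$ on $S$, $h\ge1/4$ on $\mathcal A$, and $h\le-1/4$ on $\mathcal C$. Every rational polynomial is the output of a program, so Lemma 2 applies. ∎

### 7.5. Proof of Theorem 3

We reduce from the PSPACE-complete problem [11] of deciding a formula

$$\forall a_{p-1}\exists e_{p-1}\cdots\forall a_0\exists e_0\ \varphi(a,e),$$

where $\varphi$ is in conjunctive normal form. Put $T=2^p$, and use the coordinates

$$X=T(2-\gamma-\beta)/2,\qquad Y=4T^2(\gamma-\beta).$$

Then $\lambda^o$ and $\lambda^f$ become $(0,0)$ and $(T,0)$. Both $\gamma$ and $\beta$ are nonincreasing along a segment exactly when $|\Delta Y|\le8T\Delta X$.

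**The maze.** Define

$$D_k(x)=\operatorname{dist}(x,2^k\mathbb Z),\qquad s_k(x)=2^{k-1}-D_{k+1}(x+2^{k-1}).$$

Then $s_k(x)=D_k(x)$ if the $k$-th binary digit of $\lfloor x\rfloor$ is $1$, and $s_k(x)=-D_k(x)$ otherwise. Obtain $\hat\varphi(X,Y)$ from $\varphi$ by replacing $a_k$ with $s_k(X)$, $e_k$ with $s_k(Y)$, and $\neg,\vee,\wedge$ with $-,\max,\min$.

If $D_0(X),D_0(Y)\ge1/8$, then $|\hat\varphi|\ge1/8$. In that case $\hat\varphi$ is positive exactly when the digits of $\lfloor X\rfloor$ and $\lfloor Y\rfloor$, taken modulo $T$, satisfy $\varphi$. Set

$$\Gamma=\min\Big\{\max\big(\tfrac14-D_0(X),\hat\varphi\big),\ \min_{0\le k\le p}\max\big(\tfrac14-D_k(X),\,D_k(Y)-\tfrac14\big)\Big\}.$$

We have $|\Gamma|\le1/4$ and $\Gamma(\lambda^o)=1/4$.

**If the formula is true,** let $j_i\in\{0,\dots,T-1\}$ encode the reply of a winning strategy to the universal assignment $i$. The digits of $j_i$ in positions $k$ and above depend only on the corresponding digits of $i$.

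Join $(0,0)$, then the points $(i+\frac18,j_i+\frac12)$ and $(i+\frac78,j_i+\frac12)$ for $i=0,\dots,T-1$, and then $(T,0)$. The slopes are at most $8T$ in absolute value. So the path is monotone in $\gamma$ and $\beta$, and it lies in $S$.

On the segments just specified for each $i$, $\hat\varphi\ge1/8$ and all $D_k(Y)\ge1/2$. On the connecting segment where $|X-i|\le1/8$, we have $\frac14-D_k(X)\ge\frac18$ whenever $2^k$ divides $i$, which includes $k=0$. If $2^k$ does not divide $i$, then $j_{i-1}$ and $j_i$ agree in positions $k$ and above, so $D_k(Y)\ge1/2$. Thus $\Gamma\ge1/8$ along the whole path.

**Conversely,** suppose that $\Gamma>-1/8$ along a path. For $i$ divisible by $2^k$, a *$k$-crossing* is a subpath on which $X$ runs from $i+\frac38$ to $i+2^k-\frac38$ and stays between these values. On it $D_k(X)\ge3/8$, and hence $D_k(Y)>1/8$. It therefore stays in one strip $j<Y<j+2^k$ with $j$ divisible by $2^k$.

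We claim that the formula is true after its variables of index at least $k$ are fixed to the digits of $i$ and $j$. For $k=0$, we have $\hat\varphi>-1/8$ on the crossing, so $\varphi$ holds. For $k>0$, the crossing contains a $(k-1)$-crossing for each of the two values of $a_{k-1}$. Each of these lies in one half of the strip, which supplies a value of $e_{k-1}$. The claim follows by induction. Every path contains a $p$-crossing, so the formula is true.

**The program.** We have $D_k=2^{k-1}-|D_{k+1}-2^{k-1}|$, and $D_k(x)=|x|$ once $2^{k-1}\ge|x|$. So $\Gamma$ is computed by polynomially many affine operations and absolute values, with a moderate bound on all intermediate values.

Let $q(x)=(3x-x^3)/2$. This odd map preserves $[0,1]$. It satisfies $q(x)\ge11x/8$ on $[0,\frac12]$ and $1-q(x)\le\frac34(1-x)$ on $[\frac12,1]$. Consequently $x\,q^{\circ j}(x)$ approximates $|x|$ on $[-1,1]$ within $2^{-\Omega(j)}$.

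Replace each absolute value by a rescaled approximation of this form. Errors grow by at most a moderate factor, so a polynomial $j$ gives a program satisfying (C1) whose output has $|\tilde\Gamma-\Gamma|\le1/32$. Run a second copy on the constant input $\lambda^o$, and output

$$h=4\tilde\Gamma(\lambda)-4\tilde\Gamma(\lambda^o)+1.$$

Then $h(\lambda^o)=1$ and $|h-4\Gamma|\le1/4$. Lemma 2 gives an instance of the first kind if the formula is true, and of the second kind otherwise.

**The number of segments.** Let $\varphi$ say that $e_0=a_0$ and $e_k=0$ for $k\ge1$. The formula is true, and every effective path has $\Gamma>-1/8$. On a $p$-crossing of such a path, consider the first points with $X=i+\frac12$ for $i=0,\dots,T-1$. Their values of $Y-j$ alternate between $(0,1)$ and $(1,2)$. No three consecutive points are collinear, so at least $T/2$ segments are needed.

**Membership in PSPACE.** Every feasible point has $|\theta_i|<n\pi/2$. Represent it by the points $\zeta_i=e^{\mathbf j\theta_i/n}$ on the open right half of the unit circle. Then $e^{\mathbf j\theta_{ij}}=(\zeta_i\bar\zeta_j)^n$. The limit on line $(i,j)$ is equivalent to $\operatorname{Re}(\zeta_i\bar\zeta_j)^k\ge\cos\Theta_{ij}$ for $k=1,\dots,n$. The set of $\lambda\in S$ with a unique global minimizer is thus defined by an $\exists\forall$ formula over the reals, of polynomial size and degree.

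We use two known results. For a fixed number of quantifier blocks, an equivalent quantifier-free formula of singly exponential size can be computed in polynomial parallel time with exponentially many processors [12]. In fixed dimension, a sign-invariant cell decomposition, together with its adjacencies, can be computed in NC [13].

Apply the second result in the plane to the output of the first, and then test connectivity in the adjacency graph of the cells in our set. Connected semialgebraic sets are path connected, so this decides whether an effective path exists. The whole computation takes polynomial parallel time, and hence polynomial space. ∎

### 7.6. Proof of Theorem 4

Given positive integers $a$, $b\ge2$ and $d$, it is NP-complete to decide whether $x^2\equiv a\pmod b$ has a solution $x\in\{1,\dots,d\}$ [14]. Let $k$ be the least integer with $e^{k/4}\ge4d$. For $\tau\le1$, define

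$$x(\tau)=\tfrac12+de^{k(\tau-1)},\qquad E(\tau)=\sin^2(\pi x)+\sin^2\frac{\pi(x^2-a)}b,$$

$$\chi=e^{-KE},\qquad \Phi=(2-\tau)(1-\chi),\qquad U=\Phi^2 .$$

The zeros of $E$ correspond exactly to the solutions, and they lie in $(3/4,1)$. Let $\tau^*$ be the smallest zero, or $\tau^*=1$ if there is none.

**The shape of $U$.** We claim that, for suitable moderate $K$ and $c$, every $\tau\le\tau^*$ satisfies $U'(\tau)\le0$ and

$$U''(\tau)\ge0\qquad\text{or}\qquad\big(\tau\ge3/4\ \text{ and }\ U'(\tau)\le-c\big).\tag{6}$$

If $\tau^*$ is a zero, then $E''(\tau^*)\ge2\pi^2x'(\tau^*)^2>4$. Hence $E''\ge1$ on an interval $[\tau^*-r,\tau^*]\subset[3/4,1]$ of moderate length, which we call the *flank*. If there is no zero, the flank is empty.

At every other $\tau\le\tau^*$, $E$ has a moderate lower bound. Indeed, either $x$ is at a moderate distance from the integers, or it is close to an integer that is not a solution. In the second case, the second sine is at least $1/b$ in absolute value.

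The function $(2-\tau)^2(|E'|+|E'|^2+|E''|)$ has a moderate bound on $\tau\le1$. So a moderate $K\ge1$ ensures, at these points, that

$$\chi\le\tfrac14,\qquad(2-\tau)^2(2|\chi'|+|\chi''|)\le\tfrac14 .$$

It follows that $\Phi\ge3/4$, $\Phi'\le-1/2$ and $|\Phi\Phi''|\le1/4$. Thus $U'\le0$ and $U''\ge0$ there.

On the flank $\chi'\ge0$, so $U'\le-2(1-\chi)^2$. Since $\Phi''(\tau^*)\ge1$, we have $\Phi''\ge0$, and hence $U''\ge0$, within a moderate distance $r'$ of $\tau^*$. On the rest of the flank $E\ge r'^2/2$, so $1-\chi$ has a moderate lower bound. This proves the claim.

**A well for every parameter.** Put $t=(2-\gamma-\beta)/2\in[0,1]$ and

$$V(u,\lambda)=\mu(u-1)^2+t\,U(t-u^2).$$

Let $C$ be a moderate bound for $|U''|$ on $[3/4,1]$. Choose a moderate $\mu\le\epsilon/2$ with $4\mu\le c\sqrt{c/(2C)}$. Writing $\tau=t-u^2$, the derivatives in $u$ are

$$V'=2\mu(u-1)-2ut\,U'(\tau),\qquad V''=2\mu-2t\,U'(\tau)+4u^2t\,U''(\tau).$$

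Let $u_1=\sqrt{\max(t-\tau^*,0)}\le1/2$. For every $u\ge u_1$,

$$V''\ge2\mu\qquad\text{or}\qquad V'\ge2\mu.\tag{7}$$

To see this, use (6). If $U''\ge0$, the first alternative holds. Otherwise $t\ge3/4$ and $U'\le-c$. Then the first alternative holds when $u^2\le c/(2C)$, and the second holds for larger $u$.

Also $V'(u_1)=2\mu(u_1-1)\le-\mu$, because $u_1=0$ or $U'(\tau^*)=0$. By (7), $V'$ increases on $[u_1,\infty)$ until it reaches $2\mu$, and it never falls below that value afterwards. So it has a unique zero $u^*$ there. The set $I=\{u\ge u_1:|V'|\le\mu/2\}$ is an interval in $[u_1,5/4]$, and $V''\ge2\mu$ on $I$.

Let $C'\ge1$ be a moderate bound for $|V''|$ on $|u|\le2$, uniformly in $t$. Then $I$ extends at least $\mu/(2C')$ on each side of $u^*$. Its left end is at least $u_1+\mu/(2C')$. We obtain

$$V(u)\ge V(u^*)+\mu^3/(4C'^2)\qquad\text{for all }u\notin I,$$

by considering three ranges:

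- For $u\ge u_1$, it follows from the convexity on $I$ and the sign of $V'$.
- For $0\le u<u_1$, we have $V(u)\ge\mu(u-1)^2\ge\mu(u_1-1)^2=V(u_1)$.
- For $u<0$, we have $V(u)=V(|u|)+4\mu|u|$. The last term suffices if $|u|\in I$, and the previous ranges cover the other case.

Thus $V(\cdot,\lambda)$ has a $3\nu$-well for every $\lambda\in S$, where $\nu=\mu^3/(100C'^2)$.

**The program.** Take $L=1+4/\mu$ and $Q=\mu(u-1)^2+ty^2$. The function $\Phi(t-u^2)$ is built from polynomials and four exponentials $e^\zeta$ with $\operatorname{Re}\zeta\le0$, the sines being imaginary parts. Round $\pi$ to $j$ bits, and replace each exponential by $(1+2^{-j}\zeta)^{2^j}$. This takes $j$ complex squarings.

On $\{|\zeta|\le Z,\ \operatorname{Re}\zeta\le1\}$, with $Z\ge1$ and $2^j\ge4Z^2$, the intermediate powers are $O(1)$ and the error is $O(Z^22^{-j})$. Cauchy's estimates bound the derivatives of the error in the same way. A polynomial $j$ therefore gives a program satisfying (C1), whose function $\tilde V$ is within $\nu$ of $V$ in $C^2([-L,L])$ for every $\lambda$.

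Condition (C3) holds because $t=0$ at $\lambda^o$. Condition (C2) holds because $\tilde V^*\le V(1,\lambda)+\nu\le10$. Moreover, $\tilde V$ has a $\nu$-well for every $\lambda$. By Lemma 1, every $\lambda\in S$ is regular.

**The gap.** At $\lambda^f$ we have $t=1$. If the congruence has a solution, then $V(u_1)\le\mu$, so $\sqrt{\mathrm{OPT}}\le\mu+2\nu\le\epsilon$. If it has none, then $U\ge9/16$ everywhere, so $\sqrt{\mathrm{OPT}}\ge9/16-2\nu\ge1/2$.

Finally, suppose that $t\ge\epsilon/2$. If $u\le1/2$, then $V\ge\mu/4$. If $u>1/2$, then $\tau<3/4$ and $V\ge9t/16\ge\mu/4$. Hence $\tilde V^*\ge\mu/4-\nu>2\nu$, and Lemma 1(iii) gives strict complementarity. ∎
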